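# The capacity of spectral graph segmentation

Claude

*Autonomous unpublished manuscript*

## Abstract

A learnable normalized cut keeps one weighted graph on $n$ features. It segments an image by the second generalized eigenvector of the subgraph induced by the features present. We ask how many segmentations one graph can reproduce exactly. Each of $m$ independent images is a uniform random set of $k=n^{\gamma+o(1)}$ features, split at random into two equal halves. For $2/3<\gamma<1$ and nonnegative weights without self-loops, we prove a sharp threshold at $mk=\frac13\binom n2$, that is, one third of a label per weight. Above the threshold no such graph exists, with high probability. Below it, and for every $0<\gamma<1$, a polynomial-time rule finds one in a single pass over the images.

## 1 INTRODUCTION

Normalized Cut (Ncut) [15] turns pairwise affinities into a segmentation through an eigenvector. In its supervised form, the affinities are fitted to labeled images. Every image sees a subgraph of the same graph, so the graph acts as a memory: the features present are the query, and the eigenvector is the answer. The first question about a memory is how much it holds.

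Counting parameters does not answer this question. An image with $k$ features imposes about $k$ equations on the $\binom n2$ weights. These equations make the target an eigenvector, but not necessarily the *second* one. Each new image also perturbs the subgraphs of the others, and eventually spurious eigenvectors overtake the targets. We must therefore locate the spectral edge of many overlapping submatrices of a matrix that depends on all of them.

Meila-Shi [10] and Bach-Jordan [1] introduced supervised learning of spectral affinities. Cour-Gogin-Shi [3] formulated the model studied here and trained it by gradient descent on the eigenvector error. They analyzed a single target, and reported that zero error is still reached when the number of targets grows linearly with the graph. Lin-Shirazi [9] ask which single vectors can be Fiedler vectors of a given graph. Sharp capacities go back to Cover [4] and Gardner [6] for the perceptron. Recent ones concern linear associative memories [2] and ellipsoid fitting [5, 7, 11]. Ellipsoid fitting is the closest in spirit, since a spectral constraint lowers the parameter count by a constant factor. It is, however, a convex problem with one semidefinite constraint. Ours has a spectral constraint and an unknown generalized eigenvalue for each image. To our knowledge, no threshold was known for it.

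We show that for random balanced images with $k=n^{\gamma+o(1)}$ and $2/3<\gamma<1$, the capacity of nonnegative loopless graphs is one third of a label per weight. Sec. 2 states the theorem and collects tools. Sec. 3 gives a learning rule that reaches the threshold. Sec. 4 proves that no graph exceeds it.

## 2 PROBLEM SETUP

### 2.1 STORING A SET OF SEGMENTATIONS

**Definitions** Let $k$ be even, $p=k/n$ and $N=\binom n2$. An *image* is a uniform random $x\in\{0,\pm1\}^n$ with $k/2$ entries of each sign. Its support is $V$, and $s$ is the indicator vector of $V$. The training images $x_1,\dots,x_m$ are independent.

A *graph* is a symmetric nonnegative $n\times n$ matrix $W$ with zero diagonal. Let $W[V]$ be its principal submatrix on $V$, and $D=\operatorname{diag}(W[V]\mathbf 1)$. The graph *stores* $x$ if $D$ is invertible and the second largest eigenvalue of
$$W[V]\,y=\lambda Dy$$
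is simple, with eigenvector $x$. Storing all images means that the error energy of [3], with targets $x_a/\sqrt k$, is zero.

**Theorem 2.1 (Capacity)** *Let $k=n^{\gamma+o(1)}$ and $mk/N\to\beta>0$.*

*(a) If $0<\gamma<1$ and $\beta<1/3$, then with probability $1-o(1)$ the algorithm of Sec. 3.2 returns a graph that stores all $m$ images. Its weights lie in $[1/2,3/2]$.*

*(b) If $2/3<\gamma<1$ and $\beta>1/3$, then with probability $1-o(1)$ no graph stores all $m$ images.*

The feasible set of [3] also allows signed weights and self-loops. Part (a) applies to that larger set, but part (b) is not claimed for it. We also leave open part (b) for $\gamma\le2/3$, and we make no claim about gradient descent.

### 2.2 NOTATION AND STANDARD TOOLS

For a matrix $A$, we write $A_i$ for row $i$, $\operatorname{off}A$ for the off-diagonal part, and $|A|_\infty$ for the largest absolute entry. The norms $\|A\|$, $\|A\|_F$ and $\|A\|_*$ are the operator, Frobenius and nuclear norms. Submatrices are padded with zeros when convenient. The all-ones matrix is $J$, and $\circ$ is the entrywise product. The probability that $V$ contains $r$ given features is $p_r\le p^r$.

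Let $\mathcal S$ be the space of symmetric matrices with zero diagonal, with the Frobenius inner product. It has an orthonormal basis indexed by edges $e$. Let $\mathcal S_V$ be the subspace supported on $V\times V$. For an operator $K$ on $\mathcal S$, $K[V]$ is its compression to $\mathcal S_V$. Let $\Pi_0$ be the orthogonal projection onto $\mathcal H=\{\Phi\in\mathcal S:\Phi\mathbf 1=0\}$. The space $\mathcal H$ has codimension $n$. It is irreducible under permutations of the features and occurs only once in $\mathcal S$.

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-M})$ for every $M$. We write $X\prec Y$, or $X=O_\prec(Y)$, if $|X|\le n^\epsilon Y$ w.o.p. for every $\epsilon>0$. Positive constants $c,C$ may change from line to line. Put $\delta=\sqrt p+k^{-1/2}\le n^{-c}$. Note that $mp\asymp n$ and $mp^2\asymp k$.

We use the following facts throughout.

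* An image is a vector with independent entries, conditioned on an event of probability at least $c/k$. So w.o.p. statements about one image may be proved with independent sampling and independent signs.
* *Matrix Chernoff* [18]. Let $0\preceq A_i\preceq rI$ be independent of dimension $d$, and $\mu=\|\mathbb E\sum A_i\|$. Then $\mathbb P(\|\sum A_i\|\ge u)\le d(e\mu/u)^{u/r}$ for $u\ge e\mu$.
* *Freedman* [17]. Take a martingale of symmetric $d\times d$ matrices, with increments of norm at most $r$ and predictable quadratic variation of norm at most $v$. Its norm ever exceeds $u$ with probability at most $2d\exp(-u^2/(2v+2ru/3))$.

The variables to which we apply these inequalities are bounded by a power of $n$. We can therefore truncate them at their w.o.p. bounds, and pass such bounds to conditional expectations, at a cost $O(n^{-M})$.

### 2.3 THE CONSTRAINTS OF ONE IMAGE

Let $P$ be the orthogonal projection of $\mathcal S$ with kernel $\{\Phi:\Phi[V]x=0\}$. It has rank $k$. Solving $(PF)x=F[V]x$ gives
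$$PF=\operatorname{off}(xy^T+yx^T),\qquad y=\frac1{k-2}\Big(F[V]x-\frac{x^TFx}{2k-2}\,x\Big).\tag{1}$$
Put $\bar P=\mathbb E[P\mid V]$ and
$$H=xx^T-\mathbb E[xx^T\mid V]=\operatorname{off}\Big(xx^T+\frac{ss^T}{k-1}\Big)\in\mathcal H\cap\mathcal S_V.$$
We write $V_a,s_a,P_a,H_a$ for these objects for image $a$.

**Prop. 2.2 (One image)** *Let $B$ be symmetric and $\Phi,F\in\mathcal S$. They may depend on $V$, but not on the signs.*

*(i) $\mathbb E[\langle B,H\rangle^2\mid V]\le(2+O(1/k))\|\operatorname{off}B[V]\|_F^2$. Also $\langle B,H\rangle\prec\|B[V]\|_F$ and $x^T\Phi x\prec\|\Phi[V]\|_F$.*

*(ii) $\|\bar P\|\le3/k$, $\|\mathbb EP\|\le2k/N$, and $\|P\Phi\|_F\prec k^{-1/2}\|\Phi[V]\|_F$. On $\mathcal H$, the operator $\mathbb EP$ is a scalar $\kappa=(1+O(1/k))k/N$.*

*(iii) $\langle\Phi,(P-\bar P)F\rangle=\frac1k\langle\Phi[V]F[V]+F[V]\Phi[V],H\rangle+O_\prec(k^{-3/2}\|\Phi[V]\|_F\|F[V]\|)$.*

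*Proof.* Given $V$, the covariance of $H$ is a scalar on the irreducible space $\mathcal H\cap\mathcal S_V$. This space has dimension $k(k-3)/2$, and $\|H\|_F^2=k^2+O(k)$. This gives the variance in (i). The tail bounds are the Hanson-Wright inequality.

By (1), $\|P\Phi\|_F^2\le\frac2{k-2}\|\Phi[V]x\|^2$. Hoeffding's inequality for each row gives the tail bound in (ii). Since $\mathbb E[xx^T\mid V]\preceq\frac k{k-1}I$, we also get $\|\bar P\|\le\frac{2k}{(k-1)(k-2)}$ and $\|\mathbb EP\|\le(1+O(1/k))k/N$. By symmetry $\mathbb EP$ is a scalar on $\mathcal H$, and $\operatorname{tr}P=k$ supplies the matching lower bound on $\kappa$.

Finally, (iii) follows from (1) and (i). ∎

### 2.4 TWO SPECTRAL BOUNDS

The first bound is a variant of known estimates for random submatrices [14].

**Prop. 2.3 (Random restriction)** *Fix $\epsilon,M>0$. Let $B$ be a deterministic $n\times n$ matrix or operator on $\mathcal S$. With probability at least $1-n^{-M}$,*
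$$\|B[V]\|\le C_{\epsilon,M}\big(|B|_\infty+n^\epsilon\sqrt p\,\|B\|\big).$$

*Proof.* Sample features independently. Suppose a matrix $A$ is cut into $n$ blocks of rows, or of columns, and each block is kept with probability $p$. By Chernoff, outside an event of any prescribed polynomially small probability, the resulting norm is at most
$$C(\text{largest block norm}+n^\epsilon\sqrt p\|A\|).$$

View $B$ as an array with two or four feature indices. Split it according to which row indices equal which column indices. Multiplying by the indicator of one such equality is an average of conjugations by sign matrices. So each piece has norm at most $16\|B\|$.

For a piece with $r$ distinct indices, color the features at random with $r$ colors. Keep the entries whose $j$-th distinct index has color $j$ for every $j$. The piece equals $r^r$ times the average of this array over colorings.

For a fixed coloring, the $r$ indices are sampled independently. An index shared by rows and columns makes the array block diagonal, so we can fix its value and take a union bound. We fix the other indices one at a time by the first paragraph, until a single entry remains. By Markov's inequality, the bad colorings are a polynomially small fraction and contribute negligibly to the average. ∎

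The second bound is a case of Tropp's Gaussian comparison method [19]. We include the argument in the form needed.

**Prop. 2.4 (Edge of a martingale)** *Let $X_1,\dots,X_m$ be martingale differences in $\mathcal S_V$, for a fixed $V$. Suppose that w.o.p. $\|X_b\|\le n^{-c}$ and $\mathbb E[\langle\Phi,X_b\rangle^2\mid\mathcal F_{b-1}]\le v_b\|\Phi\|_F^2$ for all $\Phi$. Here the $v_b$ are deterministic, $\sum v_b\le2\rho^2/k$, and $\rho=O(1)$. Then for every fixed $\eta>0$, w.o.p. $\lambda_{\max}(\sum X_b)\le2\rho+\eta$.*

*Proof.* After truncating and recentering, the hypotheses hold surely, with $\|X_b\|\le r=2n^{-c}$.

Stahl's theorem [16] states that, for symmetric $A$ and $X$, the function $t\mapsto\operatorname{tr}e^{A+tX}$ is the Laplace transform of a positive measure on $[\lambda_{\min}(X),\lambda_{\max}(X)]$. Let $q_A$ be the Hessian of $\operatorname{tr}\exp$ at $A$, a nonnegative quadratic form. Then
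$$\operatorname{tr}e^{A+X}\le\operatorname{tr}e^A+\operatorname{tr}Xe^A+\tfrac12e^{\|X\|}q_A(X),$$
$$\tfrac12\operatorname{tr}(e^{A+X}+e^{A-X})\ge\operatorname{tr}e^A+\tfrac12q_A(X).$$
These inequalities let us replace the increments, from last to first, by independent Gaussians of larger covariance. We obtain
$$\mathbb E\operatorname{tr}e^{t\sum X_b}\le\mathbb E\operatorname{tr}\exp(te^{tr/2}G),$$
where $G$ is a $k\times k$ GOE matrix with off-diagonal variance $\rho^2/k$. Now $\mathbb Ee^{t\lambda_{\max}(G)}\le e^{2\rho t+\rho^2t^2/k}$. Apply Markov's inequality with $t=\log^2n$. ∎

## 3 LEARNING THE GRAPH BELOW CAPACITY

### 3.1 WHY THE EIGENVECTOR EQUATIONS ARE NOT ENOUGH

We seek $W=J-I+Z/2$, with $Z\in\mathcal S$ and $Z[V_a]x_a=2x_a$. Then $W[V_a]x_a=0$, so the degree matrix drops out of the equation. It remains to keep the rest of the spectrum of $Z[V_a]$ below $2$.

Heuristically, the smallest solution of these linear equations has entries of variance $\rho^2/k$, where $\rho^2=2\beta/(1-\beta)$. If $Z[V_a]$ behaves like a Wigner matrix off the direction $x_a$, its edge is $2\rho$. This is below $2$ exactly when $\beta<1/3$. To make the argument rigorous, we design a solution that is an exact martingale.

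### 3.2 THE ALGORITHM

Let $\Pi_a$ be the orthogonal projection onto $\mathcal H\cap\ker P_1\cap\dots\cap\ker P_a$. Updates in its range preserve the equations of the first $a$ images. This device underlies the projection rule [13] and orthogonal weight modification [20].

Start from $Z^{(0)}=0$. To learn image $a$, write $Z=Z^{(a-1)}$ and $\Pi=\Pi_{a-1}$, and drop the index $a$ elsewhere.

1. On $\mathcal S_V$, compute $Z'=(I-\bar P)^{-1}Z[V]$ and
$$U=\frac{2(k-1)}{k(k-2)}H-(P-\bar P)Z'.$$
2. Define the operator $\Gamma\succeq0$ by $\langle\Phi,\Gamma\Phi\rangle=p\sum_l\langle Z_l,\Phi_l\rangle^2$, and put $K=\Pi(I+\Gamma)^{-1}$.
3. Set $\Delta^{(a)}=K\,K[V]^{-1}U$. If $K[V]$ has a singular value below $1/2$, skip the image and set $\Delta^{(a)}=0$ instead. Put $Z^{(a)}=Z+\Delta^{(a)}$.

The output is $W=J-I+Z^{(m)}/2$. The entries of $\bar P$ are explicit, so each step takes polynomially many arithmetic operations.

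Unless the image is skipped, $\Delta^{(a)}[V]=U$. Moreover
$$Z[V]+U=\frac{2(k-1)}{k(k-2)}H+(I-P)Z',$$
and this matrix maps $x$ to $2x$. Later updates lie in $\ker P$ and preserve the equation. Since $\mathbb E[U\mid V]=0$, the sequence $Z^{(a)}$ is a martingale. The factor $(I+\Gamma)^{-1}$ removes an excess of variance in $n$ directions, as the proof of Prop. 3.2 shows.

### 3.3 PROPERTIES OF THE ALGORITHM

Assume $\beta<1/3$ and put $\tau_a=1-a\kappa$. Then $\tau_a\ge2/3$ for large $n$.

**Prop. 3.1 (The remaining freedom is evenly spread)** *For all $a\le m$, $|\Pi_a-\tau_aI|_\infty\prec\delta$.*

*Proof.* Let $\epsilon_a=|\Pi_a/\tau_a-I|_\infty$. The projection $I-\Pi_0$ has constant diagonal $n/N$, so $\epsilon_0=O(1/n)$. Stop when $\epsilon_a>1/\log n$, and fix $M$ large and $\epsilon$ small.

Write $\Pi=\Pi_{a-1}$ and $P=P_a$. By Prop. 2.3, with conditional probability at least $1-n^{-M}$,
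$$\|\Pi[V_a]/\tau_{a-1}-I\|\le\epsilon_a':=C(\epsilon_{a-1}+n^\epsilon\sqrt p).$$
On this event, the difference $\Pi-\Pi_a=\Pi P(P\Pi P)^{-1}P\Pi$ lies between the two operators $(1\pm2\epsilon_a')\Pi P\Pi/\tau_{a-1}$. Here the inverse is taken on the range of $P$.

We have $\Pi(\mathbb EP)\Pi=\kappa\Pi$ and $1-\kappa/\tau_{a-1}=\tau_a/\tau_{a-1}$. Hence the conditional drift of $\Pi_a/\tau_a$ has norm $O(\kappa\epsilon_a')$.

On the same event, the $(e,f)$ entry of $\Pi-\Pi_a$ is at most $C(\|P\Pi e\|_F^2+\|P\Pi f\|_F^2)$ in absolute value. This quantity is $\prec1/k$ and has conditional mean $O(\kappa)$. By Freedman, the martingale part of each entry is $\prec k^{-1/2}$. So with probability $1-n^{-M+O(1)}$,
$$\epsilon_a\le Cn^\epsilon\delta+C\kappa\sum_{b<a}\epsilon_b$$
up to the stopping time. Gronwall's inequality gives $\epsilon_a\le C'n^\epsilon\delta$, so the process never stops. ∎

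Fix a small $\eta>0$ and set
$$\rho_a^2=(2+\eta)\tau_a^{-1-\eta}-2,\qquad v_a=\tfrac2k(\rho_a^2-\rho_{a-1}^2).$$
Since $\beta<1/3$, we can choose $\eta$ so that $\lim\rho_m<1$. Call time $a$ *good* if $|\Pi_a-\tau_aI|_\infty\le\delta^{2/3}$ and $Z=Z^{(a)}$ satisfies
$$p\max_l\|Z_l\|^2\le\rho_a^2,\qquad|Z|_\infty\le1,\qquad\|Z\|\le p^{-1/2}\log n.$$

**Prop. 3.2 (One update)** *Condition on a past in which time $a-1$ is good. Then w.o.p. image $a$ is not skipped, and for every fixed $\Psi\in\mathcal S$,*
$$\langle\Psi,\Delta^{(a)}\rangle\prec k^{-1}\|(K^*\Psi)[V_a]\|_F,\tag{2}$$
$$\mathbb E\langle\Psi,\Delta^{(a)}\rangle^2\le\frac{v_a}{(1+\eta/2)\tau_{a-1}}\|\Pi_{a-1}\Psi\|_F^2.\tag{3}$$

*Proof.* Write $\tau=\tau_{a-1}$ and $\rho=\rho_{a-1}$. Prop. 2.3 gives $\|Z[V]\|\prec1$ and $\|\Pi[V]-\tau I\|\prec\delta^{2/3}$. For $\Phi\in\mathcal S_V$,
$$\|\Phi-(I+\Gamma)^{-1}\Phi\|_F^2\le\langle\Phi,\Gamma\Phi\rangle\le p\|Z[V]\|^2\|\Phi\|_F^2.$$
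Thus $\|K[V]-\tau I\|\le\sqrt\delta$ w.o.p., and the image is not skipped.

Put $\Phi=K^*\Psi$, so that $\langle\Psi,\Delta^{(a)}\rangle=\langle(K[V]^*)^{-1}\Phi[V],U\rangle$. Since $\|Z'-Z[V]\|_F\prec k^{-1/2}$, Prop. 2.2 gives
$$\langle\Psi,\Delta^{(a)}\rangle=\frac{\langle B,H\rangle}{k\tau}+O_\prec\Big(\frac{\sqrt\delta}k\|\Phi[V]\|_F\Big),$$
where $B=2\Phi[V]-\Phi[V]Z[V]-Z[V]\Phi[V]$. This proves (2).

Given that $i\ne j$ lie in $V$, the entry $B_{ij}$ has mean $2\Phi_{ij}-\frac{k-2}{n-2}(\Phi Z+Z\Phi)_{ij}$. Its variance is at most $p\sum_l(\Phi_{il}Z_{lj}+Z_{il}\Phi_{lj})^2$. Sum over $i,j$ and use $p\|Z\|=o(1)$:
$$\mathbb E\|\operatorname{off}B\|_F^2\le p^2\big[(4+2\rho^2+o(1))\|\Phi\|_F^2+2\langle\Phi,\Gamma\Phi\rangle\big].$$
By the choice of $K$, we have $\langle\Phi,(I+\Gamma)\Phi\rangle\le\|\Pi\Psi\|_F^2$. Prop. 2.2(i) now gives
$$\mathbb E\langle\Psi,\Delta^{(a)}\rangle^2\le\frac{(4+o(1))(2+\rho^2)}{n^2\tau^2}\|\Pi\Psi\|_F^2.$$
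This implies (3), because $\rho_a^2-\rho_{a-1}^2\ge(1+\eta)\kappa(2+\rho^2)/\tau$ and $\kappa\sim2k/n^2$. ∎

**Prop. 3.3 (Stability)** *W.o.p. every time $a\le m$ is good.*

*Proof.* Stop at the first time that is not good. Prop. 3.1 handles the condition on $\Pi_a$. By (2), the entries of $\Delta^{(a)}$ are $\prec1/k$, so $\|\Delta^{(a)}\|_F\le2\|U\|_F\prec1$ as well. By (3), their conditional variances are at most $v_a/2$, and $\sum v_a\le2/k$. Freedman gives $|Z^{(a)}|_\infty\prec k^{-1/2}$.

By (3), the predictable quadratic variation of the matrix martingale has norm at most $Cn\sum v_a\le C/p$. Freedman then gives $\|Z^{(a)}\|\le p^{-1/2}\log n$ w.o.p.

The increment of $p\|Z_l\|^2$ is $p\|\Delta_l^{(a)}\|^2+2p\langle Z_l^{(a-1)},\Delta_l^{(a)}\rangle$. Its conditional mean is at most $pnv_a/2=\rho_a^2-\rho_{a-1}^2$. By (2) and (3), it is $\prec1/k$ and has conditional variance $\prec v_a$. The total fluctuation is therefore $\prec k^{-1/2}$, which the initial slack $\rho_0^2=\eta$ absorbs. ∎

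### 3.4 PROOF OF THEOREM 2.1(a)

Fix $a$ and reveal $V_a$ at time zero. The matrices $X_b=\Delta^{(b)}[V_a]$, for $b\ne a$, are still martingale differences. We check the hypotheses of Prop. 2.4.

*Covariance.* For $b<a$, the projection $\Pi_{b-1}$ is independent of $V_a$. For $b>a$, it is dominated by the projection obtained by omitting image $a$. That projection is independent of $V_a$ and has the law of $\Pi_{b-2}$. In both cases, Props. 2.3 and 3.1 give $\Pi_{b-1}[V_a]\preceq(\tau_{b-1}+o(1))I$ w.o.p. So (3) bounds the conditional covariance of $X_b$ by $v_bI$.

*Size.* Let $K$ be the operator of step $b$, and put $w_f=\sum_{e\subset V_a}K_{ef}^2$. These numbers are known before image $b$ is drawn. They lie in $[0,1]$ and sum to at most $k^2$. By (2) and Chernoff,
$$\|X_b\|_F^2\prec k^{-2}\sum_{f\subset V_b}w_f\le k^{-2}\sum_{i\in V_b}\min\Big(k,\sum_{f\ni i}w_f\Big)\prec p+\frac1k.$$

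Prop. 2.4 now shows that $\lambda_{\max}(\sum_{b\ne a}X_b)\le2-c$ w.o.p.

The remaining term is $\Delta^{(a)}[V_a]=U$. Its compression to $x_a^\perp$ has norm $\prec k^{-1/2}$. Indeed, $\|H-xx^T\|\le2$ and $\|\bar PZ'\|_F\prec k^{-1/2}$. Also, by (1), $PZ'$ differs from $xy^T+yx^T$ by a diagonal matrix of norm at most $2\|y\|\prec k^{-1/2}$.

Hence w.o.p., for every $a$, the matrix $A=I-Z^{(m)}[V_a]/2$ is positive semidefinite with kernel $\mathbb Rx_a$. The matrix $W[V_a]=J-A$ annihilates $x_a$. It is negative definite on $\{\mathbf 1,x_a\}^\perp$ and positive on $\mathbf 1$. So it has one positive eigenvalue, one zero eigenvalue and $k-2$ negative ones. By Sylvester's law of inertia, the same holds for the generalized eigenvalues. The second is therefore $0$, it is simple, and its eigenvector is $x_a$. The weights lie in $[1/2,3/2]$ because $|Z^{(m)}|_\infty\le1$. ∎

## 4 RESULTS ABOVE CAPACITY

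Now assume $\gamma>2/3$, so that $p\sqrt k\ge n^c$ and $mp^4\ge n^c$. After discarding images, we may assume $1/3<\beta<1$ and split the images into $g$ groups $G_1,\dots,G_g$ of size $m_0$. The constant $g\ge3$ is chosen at the end. By Chernoff bounds, w.o.p.:

* each feature lies in $(1+o(1))mp$ images;
* each edge lies in $(1+O_\prec(k^{-1/2}))m_0p_2$ images of each group;
* any two edges lie together in at least $mp^4/2$ images.

Suppose that $W$ stores all the images. Every estimate below holds simultaneously for all such $W$: the exceptional events depend only on the images.

The proof has three steps. We first show that $W$ is regular. We then build a matrix $R$ whose inner product with $W$ is essentially fixed by the eigenvector equations. Finally, we show that this value is too large for the targets to be second eigenvectors.

### 4.1 WHAT A STORING GRAPH MUST SATISFY

For image $a$, let $d_a$ be the degree vector, $\mathrm{vol}_a$ its sum, and $\lambda_a$ the second eigenvalue. Expanding in generalized eigenvectors gives
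$$\lambda_aD_a-W[V_a]+(1-\lambda_a)\frac{d_ad_a^T}{\mathrm{vol}_a}\succeq0,\qquad\langle x_a,d_a\rangle=0.\tag{4}$$
The generalized eigenvalues sum to zero, because $W$ has zero diagonal. Hence $\mu_a:=\lambda_a+\frac1{k-1}>0$.

Let $\bar w$ be the mean weight, $Z=W-\bar w(J-I)$, and $z_a=Z[V_a]\mathbf 1$. The rows of $H_a$ sum to zero, so
$$\langle Z_i,(H_a)_i\rangle=\mu_ad_{a,i}>0\quad(i\in V_a),\qquad T_a:=\langle Z,H_a\rangle=\mu_a\mathrm{vol}_a.\tag{5}$$
Scale $W$ so that $\sum_aT_a=mk$. Define
$$h_a=x_a\circ Zx_a=\mu_ad_a-\frac{z_a}{k-1},$$
$$L_a=\operatorname{diag}(h_a)-Z[V_a]=\lambda_aD_a-W[V_a]+\bar wJ.$$
By (4), $L_a$ has at most one negative eigenvalue. Let $\nu_a$ be its magnitude, or $0$ if there is none. Since $\mu_ad_a\ge0$,
$$\nu_a\le2\|Z[V_a]\|_F,\qquad\operatorname{tr}L_a=T_a-\frac{\mathbf 1^Tz_a}{k-1}.\tag{6}$$

We need two facts about first moments.

First, let $z\perp\mathbf 1$. Split it as $z'+z''$, where $z'$ holds the $\lceil1/p\rceil$ entries of largest magnitude. Then
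$$\mathbb E|\langle z,x\rangle|\ge c\,(p\|z'\|_1+\sqrt p\,\|z''\|).\tag{7}$$
To see this, write $x=\sum_{r\le k/2}\pm(e_{i_r}-e_{j_r})$, with distinct random indices and independent signs. Let $Q=\{i_r\}$. Khintchine's inequality, followed by Jensen's inequality over the $j_r$, gives $\mathbb E|\langle z,x\rangle|\ge c\,\mathbb E\|z_Q\|$. Each entry of $z'$ is the only one sampled with probability at least $cp$, so $\mathbb E\|z_Q\|\ge cp\|z'\|_1$. It remains to treat the case $\sqrt p\|z''\|\ge p\|z'\|_1\ge\|z''\|_\infty$. There $\mathbb E\|z''_Q\|^4\le p^2\|z''\|^4$, and Hölder's inequality gives $\mathbb E\|z''_Q\|\ge c\sqrt p\|z''\|$.

Second, take independent vectors $\xi_a$ and any norm. By symmetrization and contraction [8, Lemma 6.3 and Theorem 4.12], the moments of
$$\sup_{\|z\|\le1}\Big|\sum_a\big(|\langle z,\xi_a\rangle|-\mathbb E|\langle z,\xi_a\rangle|\big)\Big|\tag{8}$$
are at most those of four times the dual norm of $\sum_a\pm\xi_a$, with independent signs.

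**Prop. 4.1 (Rows are spread out)** *For every $i$, $\|Z_i\|\prec\|Z_i\|_1/\sqrt n$.*

*Proof.* Condition on which images contain $i$. Let $\Xi$ be the matrix whose rows are their vectors $\xi_a=(H_a)_i$, with coordinate $i$ deleted. These $\asymp n$ rows are independent and centered. They are orthogonal to $\mathbf 1$ and have covariance at most $CpI$. Hence $\|\Xi\|\prec\sqrt k$. The vector $\sum\xi_a$ has entries $\prec\sqrt k$, and so does its version with random signs.

By (5), $\Xi Z_i\ge0$. Subtracting the mean entry, we see that it suffices to treat all $z\perp\mathbf 1$ with $\Xi z\ge0$.

Choose a negative entry $j$ of $x_ix$ at random, and write $\xi=\xi^0+\xi^1$ with $\xi^1=-e_j+s/(k-1)$. Then $\xi^0$ is an image with parameters $(n-1,k-2)$, and it is symmetric given $\xi^1$. So (7) holds for $\xi$, with $z'$ having $O(1/p)$ entries. Apply (8) with the $\ell_1$ norm:
$$n\sqrt p\,\|z''\|\prec\sum_a|\langle z,\xi_a\rangle|+\sqrt k\|z\|_1=\Big\langle z,\sum_a\xi_a\Big\rangle+\sqrt k\|z\|_1\prec\sqrt k\|z\|_1.$$
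Thus $\|z''\|\prec\|z\|_1/\sqrt n$.

To bound $z'$, let $y$ be a unit vector with $O(1/p)$ nonzero entries, and let $Y$ be the square of the negative part of $\langle y,\xi\rangle$. We have $\mathbb E\langle y,\xi^0\rangle^2\sim p$ and $\mathbb E\langle y,\xi^1\rangle^2=o(p)$, so $\mathbb EY\ge cp$. The number of sampled entries of $y$ has bounded moments, even given that a specified entry is sampled. So $\mathbb EY^2\le Cp$.

The lower-tail inequality for sums of independent nonnegative variables gives $\|(\Xi y)_-\|^2\ge ck$ with probability $1-e^{-ck}$. An $n^{-2}$-net of such vectors has size $e^{O(p^{-1}\log n)}=e^{o(k)}$, so the bound holds for all of them at once. Since $\Xi z\ge0$,
$$c\sqrt k\|z'\|\le\|(\Xi z')_-\|\le\|\Xi z''\|\prec\sqrt k\|z''\|.\qquad∎$$

**Prop. 4.2 (Regularity)** *The following bounds hold.*

*(i) $\sigma:=\|Z\|_F/n\prec\min(1,\bar w)$.*

*(ii) Simultaneously for all matrices $O$ and all groups $G$, $\langle Z,O\rangle\prec m\max_{b\in G}\|O[V_b]\|$.*

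*(iii) $\sum_a\|z_a\|\prec n^{-c}mk^{3/2}$ and $\sum_a\nu_a\prec n^{-c}mk$.*

*Proof.* (i) Fix an image and drop its index. Put $\pi=d/\mathrm{vol}$ and $\ell_i=\lambda+(1-\lambda)\pi_i$. The matrix in (4) has diagonal $d_i\ell_i$. Hence $\ell_i\ge0$ and, for $i\ne j$,
$$|W_{ij}-(1-\lambda)\mathrm{vol}\,\pi_i\pi_j|\le\sqrt{d_i\ell_id_j\ell_j}.$$
Since $\sum\ell_i=(k-1)\mu$, Cauchy-Schwarz shows that the right sides sum to at most $kT$. Nonnegativity of the $\ell_i$ also gives $(1-\lambda)\sum_i|\pi_i-1/k|\le2k\mu$. Therefore
$$\sum_{i\ne j\in V}|W_{ij}-(1-\lambda)\mathrm{vol}/k^2|\le5kT.$$
Sum over images, and use that any two edges share at least $mp^4/2$ images. The average of $|W_{ij}-W_{i'j'}|$ over pairs of edges is then $O(1)$. So $\sum|Z_{ij}|\le Cn^2$. Also $\sum|Z_{ij}|\le2n^2\bar w$, since $W\ge0$.

Now apply Prop. 4.1 twice, with Minkowski's inequality and the symmetry of $Z$ in between:
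$$\|Z\|_F\prec n^{-1/2}\Big(\sum_i\|Z_i\|_1^2\Big)^{1/2}\le n^{-1/2}\sum_j\|Z_j\|\prec\frac1n\sum_{ij}|Z_{ij}|.$$

(ii) The edge counts give $\sum_a\|Z[V_a]\|_F^2\le Cmk^2\sigma^2$. We also have $\|Z[V_a]\|_*\le2\|L_a\|_*=2\operatorname{tr}L_a+4\nu_a$. With (6) and (i), this yields $\sum_a\|Z[V_a]\|_*\prec mk$.

Divide each off-diagonal entry of $O$ by the number of images of $G$ that contain its edge, and the diagonal by $m_0p_2$. Call the result $\tilde O$. Then $\langle Z,O\rangle=\sum_{b\in G}\langle Z[V_b],\tilde O[V_b]\rangle$, and
$$\|\tilde O[V_b]\|\prec k^{-1}\big(\|O[V_b]\|+k^{-1/2}\|O[V_b]\|_F\big)\le2k^{-1}\|O[V_b]\|.$$

(iii) Put $u=Z\mathbf 1/n$, $\bar s_a=s_a-p\mathbf 1$ and $r_a=s_a\circ Z\bar s_a$. Then $u\perp\mathbf 1$, $\|u\|\le\sqrt n\,\sigma$, and
$$z_a=k\,u_{V_a}+r_a,\qquad\sum_a\|r_a\|^2\prec kn^2\sigma^2.\tag{9}$$
For the inequality, fix $i$ and consider the rows $\bar s_a$ with $i\in V_a$, with coordinate $i$ deleted. By Chernoff, they form a matrix of squared norm $\prec k$.

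Chernoff also shows that the matrices with rows $x_a$ and with rows $\bar s_a$, over all images, have norm $\prec\sqrt n$. Thus $\|\sum\pm x_a\bar s_a^T\|\prec n$ for all choices of signs. The balance condition in (4) reads $k\langle u,x_a\rangle=-x_a^TZ\bar s_a$. So (ii) gives
$$\frac1m\sum_a|\langle u,x_a\rangle|\prec\frac1p.$$
Apply (8) with the Euclidean norm, using $\|\sum\pm x_a\|\prec\sqrt{mk}$. For a fresh image $x$, we get $\mathbb E|\langle u,x\rangle|\prec1/p+p\sqrt n$. By the feature counts and (7),
$$\frac1m\sum_a\|u_{V_a}\|\le2p\|u'\|_1+\sqrt{2p}\,\|u''\|\prec\sqrt k\Big(\frac1{p\sqrt k}+\sqrt p\Big).$$
With (9), this gives $\sum\|z_a\|\prec\zeta mk^{3/2}$ for some $\zeta=n^{-c}$.

It remains to bound $\sum\nu_a$. If $\bar w\le\sqrt\zeta$, then (6) and (i) suffice. Otherwise, all but $O_\prec(m\sqrt\zeta)$ images satisfy $\|z_a\|\le k^{3/2}\bar w/4$. By (6) and Cauchy-Schwarz, the exceptions contribute $\prec\zeta^{1/4}mk$. For the other images, (4) gives
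$$L_a\succeq\bar wJ-\frac k{k-1}\frac{d_ad_a^T}{\mathrm{vol}_a},\qquad d_a=(k-1)\bar w\mathbf 1+z_a.$$
The right side vanishes at $z_a=0$, and it is $Ck^{-1/2}$-Lipschitz in $z_a$ on this ball. Hence $\nu_a\le C\|z_a\|/\sqrt k$. ∎

### 4.2 AN ORTHOGONAL EXPANSION IN THE IMAGES

A *word* $\omega$ is a nonempty sequence of distinct group labels. Define matrices in $\mathcal H$ by
$$F_j=\frac1k\sum_{a\in G_j}H_a,\qquad F_{\omega j}=\Pi_0\sum_{a\in G_j}(P_a-\kappa)F_\omega.$$
In this subsection, subscripts on $F$ are words, and $e_i^TF$ denotes a row. Put $\alpha=\beta/g=\lim m_0\kappa$. Call $F\in\mathcal S$ *flat* if $|F|_\infty\prec k^{-1/2}$ and $\|F\|\prec p^{-1/2}$. By Prop. 2.3, a flat $F$ has $\|F[V]\|\prec1$ for an independent image.

**Prop. 4.3 (Words are nearly orthogonal)** *Every $F_\omega$ is flat. For any two words,*
$$\Big|pF_\omega F_{\omega'}-\frac pn\,\mathbb E\langle F_\omega,F_{\omega'}\rangle\,I\Big|_\infty\prec\sqrt p,\qquad\frac pn\,\mathbb E\langle F_\omega,F_{\omega'}\rangle\to\frac{\alpha^{|\omega|}}2\mathbf 1_{\omega=\omega'}.$$

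*Proof. One summand.* Let $Y=H/k$, or let $Y=(P-\kappa)F$ with $F\in\mathcal H$ flat and independent of the image. Then $Y$ is centered. For fixed $\Psi$ with $\|\Psi\|_F=1$, we claim that
$$\|Y\|_F\prec1,\qquad\langle\Psi,Y\rangle\prec k^{-1/2},\qquad\mathbb E\langle\Psi,Y\rangle^2\prec n^{-2}.\tag{10}$$
Prop. 2.2 gives all of this except the variance of $\langle\Psi,\bar PF\rangle$ over $V$. By (1), that quantity is $c_k\langle\Psi[V],F[V]\rangle+O_\prec(\|\Psi[V]\|_F/k)$, for a constant $c_k\asymp1/k$. Expanding the variance and using $p_4\le p_2^2$ gives
$$\operatorname{Var}\langle\Psi[V],F[V]\rangle\le Cp^2\sum_{i,l}\Psi_{il}^2F_{il}^2+Cp^3\sum_i\Big(\sum_l\Psi_{il}F_{il}\Big)^2\prec p^2.$$
This proves (10).

*Flatness.* Induct on the word. By (10) and Freedman, a sum $X$ of $m_0$ independent summands satisfies $\langle\Psi,X\rangle\prec k^{-1/2}$. The summands remain subject to (10) after applying $\Pi_0$, and the matrix variance is $\prec mn/n^2\asymp1/p$. So $\Pi_0X$ is flat. Since $I-\Pi_0$ has rank $n$, we also obtain
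$$\|(I-\Pi_0)X\|_F\prec p^{-1/2}.\tag{11}$$

*Concentration.* Chernoff gives $\|\sum_aP_a\|\prec1$. So for each label $j$ in $\omega$,
$$F_\omega=\sum_{a\in G_j}A_a,\qquad A_a=\mathcal LY_a,\tag{12}$$
where $Y_a$ is a summand as above, and the operator $\mathcal L$ is independent of $G_j$ with $\|\mathcal L\|\prec1$.

Condition on all groups except $G_j$. A row of $\sqrt pF_\omega$ is then either constant with norm $\prec1$, or a sum of independent centered vectors. These vectors have norm $\prec\sqrt p$, and their covariances sum to an operator of norm $\prec1/n$. Their partial sums have norm $\prec1$.

Expand the inner product of a row of $\sqrt pF_\omega$ with a row of $\sqrt pF_{\omega'}$. The terms with equal image indices are independent and $\prec p$, and their absolute means sum to $O_\prec(1)$. The remaining terms form a martingale with increments $\prec\sqrt p$ and variance $\prec1/n$. So every entry of $pF_\omega F_{\omega'}$ is within $O_\prec(\sqrt p)$ of its conditional mean.

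Telescoping over the $g$ groups shows that each entry is within $O_\prec(\sqrt p)$ of its mean. By symmetry, the diagonal means are all equal. The off-diagonal means are also all equal. They are $\prec1/n$, because $\|pF_\omega F_{\omega'}\|\prec1$.

*Means.* By (11), dropping the outermost $\Pi_0$ changes $\mathbb E\langle F_\omega,F_{\omega'}\rangle$ by $o(m)$.

Suppose first that the words have the same last letter. If both have length one, the mean is $(1+o(1))m_0$, and $pm_0/n\to\alpha/2$. If exactly one has length one, the mean is zero, because the prefix of the other is centered. Otherwise, removing the last letter extracts the factor $m_0(\kappa-\kappa^2)\to\alpha$, and we induct.

Now suppose the last letters are $j\ne j'$. The mean is zero unless each of them also occurs in the other word. In that case, expand the prefix of $\omega$ as $\sum_{b\in G_{j'}}A_b$ and the prefix of $\omega'$ as $\sum_{a\in G_j}A'_a$, using (12). Centering leaves only
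$$\sum_{a\in G_j,\ b\in G_{j'}}\mathbb E\langle P_aA_b,\,P_bA'_a\rangle.$$
Here $\mathbb E\|P_aA_b\|_F^2\prec\kappa$, and likewise for the other factor. By (1), $\|P_aP_b\|^2\le C|V_a\cap V_b|/k\prec p$. The sum is therefore $\prec m^2\kappa\sqrt p=o(m)$. ∎

Put $\theta_j=\frac1{m_0k}\sum_{a\in G_j}T_a\ge0$, so that $\sum_j\theta_j=g$.

**Prop. 4.4 (Value on a storing graph)** *If $\omega$ begins with $j$, then*
$$\langle Z,F_\omega\rangle=(-\alpha)^{|\omega|-1}m_0\theta_j+o(m)\quad\text{w.o.p.}$$

*Proof.* For one letter, this is (5). In the recursion, (11) and Prop. 4.2(i) let us drop $\Pi_0$ at a cost $\prec n/\sqrt p=o(m)$. So it suffices to prove
$$\sum_{a\in G}\langle Z,P_aF\rangle=o(m),$$
where $G$ is a group and $F$ is flat and independent of it. By (1),
$$\langle Z,P_aF\rangle=\frac2{k-2}\langle y_a,h_a\rangle,\qquad y_a=x_a\circ Fx_a-\frac{x_a^TFx_a}{2k-2}s_a.$$
For every fixed vector $v$, Prop. 2.2(i) gives $\langle v,y_a\rangle\prec\|v_{V_a}\|$. Hence $\|y_a\|_\infty\prec1$ and $\langle\mathbf 1,y_a\rangle\prec\sqrt k$. Chernoff then gives $\|\sum_ay_ay_a^T\|\prec n$.

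The term $z_a/(k-1)$ in $h_a$ is negligible by Prop. 4.2(iii). It remains to show that
$$\sum_{a\in G}T_a\frac{|\langle y_a,d_a\rangle|}{\mathrm{vol}_a}=o(mk).\tag{13}$$

Fix a small $\epsilon>0$. Let $\mathcal B\subset G$ be the set of images that violate at least one of
$$\|r_a\|\le n^{-\epsilon}k^{3/2}\bar w,\qquad|\langle u,\bar s_a\rangle|\le n^{-\epsilon}k\bar w,\qquad|\langle u,y_a\rangle|\le n^{-\epsilon}k\bar w.$$
Outside $\mathcal B$, (9) gives $\mathrm{vol}_a\sim k^2\bar w$, and the ratio in (13) is $\prec n^{-\epsilon}$. On $\mathcal B$, the ratio is at most $\|y_a\|_\infty\prec1$. So we only need to bound $\sum_{\mathcal B}T_a$.

We have $\sum\|r_a\|^2\prec kn^2\bar w^2$ and $\sum(\langle u,\bar s_a\rangle^2+\langle u,y_a\rangle^2)\prec n^2\bar w^2$. Hence $|\mathcal B|\prec n^{2\epsilon}p^{-2}$.

Let $b$ be an image of another group. The restrictions to $V_b$ of the $x_a$, $a\in G$, have squared norms $\prec pk$ and mutual inner products $\prec p\sqrt k$. By Gershgorin's theorem, whatever the set $\mathcal B$,
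$$\Big\|\sum_{a\in\mathcal B}H_a[V_b]\Big\|\prec pk+|\mathcal B|p\sqrt k.$$
Prop. 4.2(ii) now gives
$$\sum_{a\in\mathcal B}T_a\prec mk\Big(p+\frac{n^{2\epsilon}}{p\sqrt k}\Big).$$
This proves (13) when $\epsilon$ is small. ∎

### 4.3 TESTING THE SPECTRAL CONDITION

We now test $L_a$ against a positive semidefinite matrix that correlates with a given flat matrix. The construction uses the familiar link between Chebyshev polynomials and non-backtracking walks. The constant $2$ is the same as in the semidefinite relaxation of bisection [12].

**Prop. 4.5 (Semidefinite test)** *Let $R\in\mathcal S$ be flat and independent of $G_j$, with $|pR^2-I|_\infty\prec\sqrt p$. For every fixed $\eta>0$, there is a constant $c_1\ge2-\eta$, depending only on $\eta$, such that w.o.p.*
$$k\theta_j\ge c_1p_2\langle Z,R\rangle-o(k).$$

*Proof.* Let $N_0(V)=I$. For $t\ge1$, let $N_t(V)_{il}$ be the sum of the products of entries of $R$ along all self-avoiding paths of length $t$ from $i$ to $l$ inside $V$. We first show that, for each fixed $t\ge1$,
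$$\|R[V]N_t-N_{t+1}-N_{t-1}\|\prec\delta.\tag{14}$$

Color the features independently and uniformly with colors $0,\dots,t$. Let $I_r$ project onto color $r$, and let $S_r=I_r[V]$. Then
$$N_t=(t+1)^{t+1}\,\mathbb E_{\rm col}\,S_0RS_1\cdots RS_t.$$
The difference $R[V]N_t-N_{t+1}$ counts the walks that revisit their first vertex. It equals
$$(t+1)^{t+1}\sum_{r=1}^t\mathbb E_{\rm col}\operatorname{diag}(\phi^r)S_rRS_{r+1}\cdots RS_t,\qquad\phi^r_i=R_i^TS_0R\cdots RS_{r-1}R_i.$$
The products of matrices have norm $\prec1$, since $\|R[V]\|\prec1$. Bernstein's inequality gives $\phi^1_i=1/(t+1)+O_\prec(\delta)$. So the term $r=1$ equals $N_{t-1}+O_\prec(\delta)$.

Let $r\ge2$, and let $i$ have color $r$. Sample features independently, and put $v=S_1R\cdots RS_{r-1}R_i$. Then $\|v\|\prec1$, $\|Rv\|_\infty\prec1$ and $\|Rv\|\prec p^{-1/2}$. Bernstein's inequality over the sample of color $0$ gives
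$$\phi^r_i=\langle f,v\rangle+O_\prec(k^{-1/2}),\qquad f=pRI_0R_i.$$
We have $\|f\|\prec1$. For $l\ne i$, concentration over the coloring gives $f_l=\frac p{t+1}(R^2)_{li}+O_\prec(n^{-1/2})\prec\sqrt p$. Since $i$ does not have color $1$, it follows that $\|S_1f\|\prec\sqrt p$. Hence $\phi^r_i\prec\delta$, and averaging over colorings proves (14).

Define polynomials by $U_0=1$, $U_1=\lambda$ and $U_{t+1}=\lambda U_t-U_{t-1}$. They are orthonormal for the semicircle law on $[-2,2]$. By (14), $\|N_t-U_t(R[V])\|\prec\delta$.

Choose a polynomial $q$ such that $q^2$ is a probability density for the semicircle law, with mean $c_1\ge2-\eta$. Then $q^2=1+\sum_{t\ge1}c_tU_t$. Put $E_a=\sum_{t\ge1}c_tN_t(V_a)$. This matrix has zero diagonal, $\|E_a\|\prec1$, and $(1+\sqrt\delta)I+E_a\succeq0$ w.o.p. Taking the inner product with $L_a$ gives
$$\langle Z,E_a\rangle\le(1+\sqrt\delta)\operatorname{tr}L_a+O_\prec(\nu_a).$$
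Sum over $G_j$ and use (6) and Prop. 4.2(iii):
$$\Big\langle Z,\sum_{a\in G_j}E_a\Big\rangle\le m_0k\theta_j+o(mk).\tag{15}$$

Given $R$, the $E_a$ are independent, with
$$\mathbb EE_a=p_2(c_1R+B),\qquad B=\sum_{t\ge2}c_t\frac{p_{t+1}}{p_2}N_t([n]).$$
The coloring identity gives $\|N_t([n])\|\le C_t\|R\|^t$, and $N_2([n])=\operatorname{off}R^2$. Thus $\|B\|\prec1$ and $|B|_\infty\prec\sqrt p$. By Prop. 2.3, $\|B[V_b]\|\prec\sqrt p$ for all $b\in G_j$.

Also $\|\mathbb EE_a^2\|\prec p$, so Freedman gives $\|\sum(E_a-\mathbb EE_a)\|\prec\sqrt n$. By Prop. 4.2(ii), the term $B$ and this fluctuation contribute $\prec mk\sqrt p+m\sqrt n=o(mk)$ to the left side of (15). Dividing by $m_0$ finishes the proof. ∎

### 4.4 PROOF OF THEOREM 2.1(b)

For each label $j$, define
$$R^{(j)}=\frac1\rho\sum_{\omega\not\ni j}(-1)^{|\omega|-1}F_\omega.$$
The number $\rho>0$, which is the same for all $j$, is chosen so that $\frac pn\mathbb E\|R^{(j)}\|_F^2=1$. Put
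$$A_g=\sum_{t=0}^{g-2}\alpha^t\frac{(g-2)!}{(g-2-t)!}.$$
Counting words, Props. 4.3 and 4.4 give
$$\rho^2=\tfrac12\alpha(g-1)A_g+o(1),\qquad\langle Z,R^{(j)}\rangle=\frac{m_0A_g}\rho\sum_{j'\ne j}\theta_{j'}+o(m).$$
By Prop. 4.3, $R^{(j)}$ satisfies the hypotheses of Prop. 4.5. Since $m_0p_2/k\to\alpha/2$, we get
$$\theta_j\ge c_1\frac{\alpha A_g}{2\rho}\sum_{j'\ne j}\theta_{j'}-o(1).$$
Sum over $j$ and use $\sum\theta_j=g$. The existence of a storing graph therefore implies, w.o.p.,
$$1\ge c_1\frac{\alpha(g-1)A_g}{2\rho}-o(1)=c_1\rho-o(1).\tag{16}$$

As $g\to\infty$, dominated convergence gives $A_g\to1/(1-\beta)$. Hence
$$\tfrac12\alpha(g-1)A_g\to\frac\beta{2(1-\beta)},$$
which exceeds $1/4$ because $\beta>1/3$. Fix $g$ large and $\eta$ small, so that $\lim_nc_1\rho>1$. This contradicts (16), so w.o.p. no graph stores all the images. ∎

## References

[1] F. R. Bach and M. I. Jordan. Learning spectral clustering. *NIPS*, 2003.

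[2] N. Barnfield, J. Kim, E. Nichani, J. D. Lee, and Y. M. Lu. Sharp capacity thresholds in linear associative memory: from top-1 retrieval to tail-average learning. arXiv:2605.05189, 2026.

[3] T. Cour, N. Gogin, and J. Shi. Learning spectral graph segmentation. *AISTATS*, 2005.

[4] T. M. Cover. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Transactions on Electronic Computers*, 14:326–334, 1965.

[5] S. de la Cerda, A. Potechin, M. Tulsiani, and J. Xu. Sharp phase transition for ellipsoid fitting. arXiv:2608.12415, 2026.

[6] E. Gardner. The space of interactions in neural network models. *Journal of Physics A*, 21:257–270, 1988.

[7] F. Koehler and Y. Sohn. Universality and sharp thresholds for ellipsoid fitting. arXiv:2608.27372, 2026.

[8] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

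[9] J. C.-H. Lin and M. N. Shirazi. Inverse Fiedler vector problem of a graph. arXiv:2410.09736, 2024.

[10] M. Meila and J. Shi. Learning segmentation by random walks. *NIPS*, 2001.

[11] T. Misiakiewicz and G. G. Wen. The sharp SAT/UNSAT phase transition in random ellipsoid fitting. arXiv:2608.10184, 2026.

[12] A. Montanari and S. Sen. Semidefinite programs on sparse random graphs and their application to community detection. *STOC*, 2016.

[13] L. Personnaz, I. Guyon, and G. Dreyfus. Information storage and retrieval in spin-glass like neural networks. *Journal de Physique Lettres*, 46:359–365, 1985.

[14] M. Rudelson and R. Vershynin. Sampling from large matrices: an approach through geometric functional analysis. *Journal of the ACM*, 54(4), 2007.

[15] J. Shi and J. Malik. Normalized cuts and image segmentation. *IEEE PAMI*, 22(8):888–905, 2000.

[16] H. R. Stahl. Proof of the BMV conjecture. *Acta Mathematica*, 211:255–290, 2013.

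[17] J. A. Tropp. Freedman's inequality for matrix martingales. *Electronic Communications in Probability*, 16:262–270, 2011.

[18] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12:389–434, 2012.

[19] J. A. Tropp. Comparison theorems for the extreme eigenvalues of a random symmetric matrix. arXiv:2603.04365, 2026.

[20] G. Zeng, Y. Chen, B. Cui, and S. Yu. Continual learning of context-dependent processing in neural networks. *Nature Machine Intelligence*, 1:364–372, 2019.
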